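\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}

\title{Exact Exchange Rates of Complementary and Other Weak Labels for Arbitrary Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complementary labels name classes to which a sample does \textit{not} belong. They are cheap, but the existing guarantees concern particular risk minimizers and do not say how many of them replace an ordinary label. In this paper, we determine this number for arbitrary learning algorithms. With $K$ classes, a sample with $c$ uniformly chosen complementary labels is worth exactly $\log\frac{K}{K-c}/\log K$ ordinary samples, and these values add up. Below this rate, every algorithm can be converted to one that uses only complementary labels. On every distribution, its error grows by at most a constant factor and an exponentially small term. Above this rate, an algorithm can be almost perfect while learning from complementary labels is hardly better than guessing, even with unlimited unlabeled data. This is a case of a general coding theorem: the exchange rate between two label channels $W$ and $W'$ that distinguish the classes is the smallest ratio of mutual informations, $\inf_p I(p,W)/I(p,W')$. Finally, we extend the conversion to unknown, instance-dependent annotators. The results concern sample size, and the conversion is not computationally efficient.
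\end{abstract}

\section{Introduction}
Most classification algorithms are designed for samples whose true classes are known. Such samples are expensive, and so many cheaper forms of supervision have been studied, e.g.\ noisy labels \cite{noisy}, partial labels \cite{cour,liu} and complementary labels \cite{ishida17,yu,ishida19}. Cao, Liu and Xu \cite{cao} introduced \textit{multi-complementary and unlabeled learning} (MCUL), where each sample carries any number of complementary labels, possibly none. They gave an unbiased risk estimator for arbitrary losses and models.

A basic question remains: how much are such data worth? An error bound for one risk minimizer does not answer it. An algorithm may succeed with ordinary labels because of its optimizer, its architecture or an unknown property of the distribution. We would like to know how many weak labels suffice to reproduce its success, whatever the reason for it. The same question for general weak labels was the stated goal of van Rooyen and Williamson \cite{rooyen}.

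In this paper, we answer it exactly, where reproducing an algorithm means matching its error on every distribution up to a constant factor and an exponentially small term. We assume nothing about the algorithm, the feature space or the distribution. The main contributions are the following:
\begin{itemize}
\item We prove that one kind of label $W$ replaces another kind $W'$ at every rate below $\inf_p I(p,W)/I(p,W')$, and at no rate above it (Theorem~\ref{main}).
\item We show that $n_c$ samples with $c$ complementary labels, $c=1,\dots,K-1$, are together worth
\begin{equation}\label{M}
M=\frac{1}{\log K}\sum_{c=1}^{K-1}n_c\log\frac{K}{K-c}
\end{equation}
ordinary samples. The bounds are explicit and also cover the cross-entropy loss. For the 0-1 loss, the factor in the error tends to one as the surplus of data grows (Theorems~\ref{upper}--\ref{lower}).
\item We show that weak labels replace ordinary labels at a positive rate if and only if they can rule out each wrong class. Such labels need not be uniform, and their distribution may be unknown and depend on the instance (Corollary~\ref{values} and Theorem~\ref{robust}).
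\end{itemize}

Section 2 reviews earlier work. Section 3 presents the coding theorem and the conversion. Section 4 gives finite-sample bounds for MCUL, Section 5 removes the uniformity assumption, and Section 6 concludes. All proofs are in the appendix.

\section{Review of Learning from Weak Labels}
We first fix the ordinary problem, and then review the guarantees for complementary labels and the known ways of comparing labels.

\subsection{Ordinary Classification Problem}
Let $\mathcal X$ be a measurable space, let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $P$ be a distribution on $\mathcal X\times\mathcal Y$. An \textit{algorithm} $A$ is any measurable, possibly randomized, map from a training set and a test instance to a probability vector $\hat p$ on $\mathcal Y$. Its 0-1 risk and cross-entropy risk are
\[
R_P(A)=\E[1-\hat p_Y],\qquad R^{\rm ce}_P(A)=\E[-\log\hat p_Y].
\]
The expectation is over independent training samples and an independent test pair $(X,Y)\sim P$. Logarithms are natural unless a base is shown.

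\subsection{Complementary-Label Learning}
Risk estimators for one complementary label were given in \cite{ishida17,yu,ishida19}. In \cite{cao,feng}, a sample with true label $y$ receives a uniformly random $c$-element subset $\overline Y$ of $\mathcal Y\setminus\{y\}$. For any loss $\ell$ and decision function $\bm g$,
\begin{equation}\label{ure}
\sum_{y=1}^K\ell(\bm g(x),y)-\frac{K-1}{c}\sum_{y\in\overline Y}\ell(\bm g(x),y)
\end{equation}
is then an unbiased estimator of the risk. The resulting error bounds need a model of small Rademacher complexity. For partial labels, the bounds of \cite{cour,liu} allow non-uniform annotators, but also rely on the complexity of a model.

The closest black-box method is that of Hopkins et al.\ \cite{hopkins}, who run an algorithm on all labelings of an unlabeled set and select among the outputs. Combined with (\ref{ure}), it reproduces an algorithm up to an additive error $\varepsilon$. However, the number of weak samples per ordinary sample grows polynomially in $1/\varepsilon$, so no fixed exchange rate follows.

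\subsection{Comparison of Different Labels}
In \cite{rooyen}, weak labels are compared through the norm of a corrected loss for upper bounds and a contraction coefficient for lower bounds. The two do not agree in general. Normalized mutual information has been proposed as a predictor of the value of weak labels \cite{pabi,xu}, without a guarantee for arbitrary algorithms. An exact rate is known for repeated observations of a single binary state \cite{mu}, where there are no features.

In information theory, $W$ is \textit{more capable} than $W'$ if it carries at least as much information about the input for every input distribution. It is \textit{less noisy} if the same holds for every variable correlated with the input \cite{km}. The first order transfers the block error of a code at the cost of a factor of the block length (see \cite[Proposition 8]{sutter}). Versions of both orders with a fixed additive defect are studied in \cite{hazla}. To preserve a small prediction error up to a constant factor, we will need a defect that is proportional to the error itself.

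\section{Proposed Framework}
In this section, we define the exchange rate, determine it, and describe the conversion.

\textit{\textbf{Notations and Settings:}} A \textit{channel} $W$ turns a label $y$ into an annotation $z$ from a finite set with probability $W(z|y)$, independently of the instance. It has \textit{distinct rows} if the laws $W(\cdot|y)$ are pairwise different. We write $H(p)$ for the entropy of a label distribution $p$, and $I(p,W)$ for the mutual information between a label $Y\sim p$ and its annotation. Let $\err(Y)=\err(p)=1-\max_y p_y$, and let $\err(Y|U)$ be the Bayes error of predicting $Y$ from $U$.

The channel that draws $c$ uniform complementary labels is $W_c$, and $\kappa_c=\log\frac K{K-c}$. The channel $W_{K-1}$ reveals the ordinary label, so $I(p,W_{K-1})=H(p)$.

\subsection{A Coding Theorem for Weak Labels}
\begin{definition}[Replacement]
A channel $W$ replaces $W'$ at rate $r>0$ if there are $\Gamma,\tau>0$ with the following property. For every $\mathcal X$, every $n$, and every algorithm $A$ that uses $\lfloor rn\rfloor$ samples annotated by $W'$, some algorithm $B$ that uses $n$ samples annotated by $W$ and $\lfloor r\rfloor n$ unlabeled samples satisfies
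\[
R_P(B)\le\Gamma\left(R_P(A)+e^{-\tau n}\right)\qquad\text{for all }P.
\]
\end{definition}
No unlabeled samples are used when $r<1$. With the infimum taken over all $p$ that are not point masses, put
\[
\rho(W/W')=\inf_p\frac{I(p,W)}{I(p,W')},\qquad \rho(W)=\rho(W/W_{K-1})=\inf_p\frac{I(p,W)}{H(p)}.
\]

\begin{theorem}[Exact exchange rate]\label{main}
Let $W$ and $W'$ be channels with distinct rows.
\begin{enumerate}
\item[(a)] If $0<r<\rho(W/W')$, then $W$ replaces $W'$ at rate $r$.
\item[(b)] If $r>\rho(W/W')$, it does not. More strongly, there are $\varepsilon_0>0$, finite families $\mathcal P_n$ of distributions, and algorithms $A_n$ using $\lfloor rn\rfloor$ samples annotated by $W'$, such that $\max_{P\in\mathcal P_n}R_P(A_n)\to0$. Yet every $B$ that uses $n$ samples annotated by $W$ and any number of unlabeled samples has $\max_{P\in\mathcal P_n}R_P(B)\ge\varepsilon_0-o(1)$.
\end{enumerate}
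\end{theorem}
The proof is in Appendices D and F. In particular, $W$ replaces $W'$ at all rates below one exactly when it is more capable than $W'$.

\subsection{Exchange Rates of Complementary Labels}
Say that an annotation $z$ \textit{rules out} $y'$ if $W(z|y')=0$. Let $\beta(W)$ be the smallest probability, over $y\ne y'$, that the annotation of $y$ rules out $y'$.

\begin{corollary}\label{values}
The exchange rates satisfy
\[
\rho(W_c)=\frac{\kappa_c}{\log K},\qquad \rho(W_c/W_1)=c,\qquad \frac{\beta(W)}{\log_2K}\le\rho(W)\le\beta(W).
\]
\end{corollary}
The proof is in Appendix B. The first identity rests on an entropy inequality of Bristiel and Caputo \cite{bc}.

\begin{remark}
For $K=10$, one ordinary sample costs about $21.9$ samples with one complementary label, $3.3$ with five, or $1.4$ with eight. It is noted in \cite{cao} that splitting a sample with $c$ complementary labels into $c$ samples violates independence. By the second identity, it is nevertheless worth exactly $c$ independent samples once unlabeled data are available. The last statement separates complementary labels from noisy ones. If every entry of $W$ is positive, its rate against ordinary labels is zero, however small the noise is.
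\end{remark}

\subsection{Construction of the Converted Algorithm}\label{construction}
Suppose that $B$ has training instances $X_1,\dots,X_n$, annotations $\bm Z=(Z_1,\dots,Z_n)$ and a test instance $X_0$. Here unlabeled samples count as samples with a constant annotation, and $A$ uses $m\le n$ samples.

For $\bm x\in\mathcal X^{n+1}$ and $\bm y\in\mathcal Y^{n+1}$, let $L_A(\bm x,\bm y)$ be the expected loss of $A$ when its test point and training points are drawn without replacement from the pairs $(x_j,y_j)$, and the training labels pass through $W'$. A \textit{table} $\sigma$ assigns a prediction $\sigma(\pi,\bm z)$ to each permutation $\pi$ of $\{0,\dots,n\}$ and each annotation vector $\bm z$. Let $L(\sigma,\bm y)$ be the expected loss of this prediction on $y_{\pi(0)}$, when $\pi$ is uniform and $z_t$ is a random annotation of $y_{\pi(t)}$.

Given constants $\Gamma,\zeta>0$, the algorithm $B$ draws $\pi$ and forms the shuffled pool $x_{\pi(t)}=X_t$. From $\bm x$ alone it finds a table with
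\begin{equation}\label{table}
L(\sigma,\bm y)<\Gamma\left(L_A(\bm x,\bm y)+2\zeta\right)\qquad\text{for all }\bm y,
\end{equation}
and it predicts $\sigma(\pi,\bm Z)$. This transductive form goes back to the one-inclusion graph algorithm \cite{hlw}. The work lies in showing that (\ref{table}) is feasible.

The classical approach would replace the annotations one at a time, which requires the less noisy inequality $rI(U;Z')\le I(U;Z)$. For $c\le K-2$ complementary labels against an ordinary label, this fails for every $r>0$ (Appendix F). The next lemma bounds the failure.

\begin{lemma}\label{key}
Let $W,W'$ have distinct rows and let $0<r<\rho(W/W')$. There are $\gamma,D>0$ such that
\[
rI(U;Z')+\gamma\err(Y)\le I(U;Z)+D\err(Y|U)
\]
for every pair $(U,Y)$, where $Z$ and $Z'$ are drawn from $Y$ by $W$ and $W'$, independently of $U$ given $Y$.
\end{lemma}
The proof is in Appendix A. We take $U$ to be an observation of all labels in Gaussian noise, which appears only in the analysis. After each replacement we lower its signal-to-noise ratio. The information lost in doing so is also proportional to the Bayes error, and it cancels the last term. Auxiliary Gaussian channels are used in other interpolation arguments, e.g.\ \cite{barbier}.

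\section{Error Bounds for Multi-Complementary Labels}
In this section, $B$ receives $n_c$ samples annotated by $W_c$ for each $c$, and $A$ is any algorithm that uses $m\ge1$ ordinary samples. Let $M$ be as in (\ref{M}), and let $\chi=2+\max\{\kappa_c:n_c>0\}$. Then $\chi\le2+\log K$, and $\chi<3$ if all sizes are at most $K/2$. The upper bounds use no unlabeled samples.

\begin{theorem}[Below the threshold]\label{upper}
Let $0<\delta<1/4$ and $m\le(1-4\delta)M$. There are algorithms $B$ and $B'$ such that, for all $P$,
\begin{align}
R_P(B)&\le\frac{144\chi^3}{\delta^5}\left(R_P(A)+2e^{-\delta^2M/2}\right),\label{01}\\
R^{\rm ce}_P(B')&\le\frac{4\chi\log_2K}{\delta}\left(R^{\rm ce}_P(A)+2e^{-\delta^2M/2}\log K\right).\label{ce}
\end{align}
\end{theorem}

\begin{theorem}[The factor tends to one]\label{one}
There is an absolute constant $C$ such that, if $M\ge12m$, some algorithm $B$ satisfies, for all $P$,
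\[
R_P(B)\le\left(1+C\chi^{7/2}\sqrt{m/M}\right)\left(R_P(A)+2e^{-m/64}\right).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{lower}
Let $B$ have any number of unlabeled samples.
\begin{enumerate}
\item[(a)] Let $m\ge M+3j+1$ for an integer $j\ge1$. There are a finite family $\mathcal P$ and an algorithm $A$ with $\max_{\mathcal P}R_P(A)\le K^{-j}$, while every $B$ has $\max_{\mathcal P}R_P(B)\ge1-1/K-K^{-j}$.
\item[(b)] Let $1\le c\le K-2$ and $r>0$. There are $\varepsilon_0>0$ and algorithms $A_n$ using $\lfloor rn\rfloor$ ordinary samples such that every $B$ using $n$ samples annotated by $W_c$ has $\sup_P\left(R_P(B)-R_P(A_n)\right)\ge\varepsilon_0-o(1)$.
\end{enumerate}
\end{theorem}
The proofs are in Appendices D, E and F.

\begin{remark}
By (a), the threshold $m=M$ is sharp, and unlabeled data do not move it. By (b), no fixed rate gives the factor one, so the multiplicative form of the guarantee is necessary.
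\end{remark}

\begin{remark}
Any bound on the expected error with ordinary labels now transfers. For example, a class of DS dimension $d\ge1$ can be learned with error $O(d/m)$ on realizable distributions \cite{pabbaraju}. Hence $n$ samples with $c\le K/2$ complementary labels give error $O(dK\log K/(cn))$.

Other losses follow as well. Suppose that $\ell\ge0$, that each label has a prediction with loss $0$ on it and at most $1$ on the other labels, and that no prediction has loss below $\nu>0$ on two labels. Then $\ell(\bm g,y)\ge\nu$ unless $y=\arg\min\ell(\bm g,\cdot)$, so (\ref{01}) holds for $\ell$ with an extra factor $1/\nu$.
\end{remark}

\section{Removal of the Uniformity Assumption}\label{models}
Real annotators are biased, and their bias depends on the instance. An \textit{annotation model} $\cW$ gives, for each label $y$, a nonempty polytope $\cW_y$ of laws on a finite set of annotations. A sample $(x,y)$ is annotated according to some law in $\cW_y$, which is unknown and may depend measurably on $x$.

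Write $W\in\cW$ if $W(\cdot|y)\in\cW_y$ for all $y$. Let $N_y$ be the set of annotations that have probability zero under every law in $\cW_y$. With $\psi(t)=t\log(e/t)$, define
\[
\rho=\inf_{W\in\cW}\rho(W),\qquad \beta=\min_{y\ne y'}\min_{w\in\cW_y}w(N_{y'}),\qquad b=\sup_{W\in\cW,\ p}\frac{I(p,W)}{\psi(\err(p))}.
\]
The number $1-\beta$ corresponds to the ambiguity degree of \cite{cour}. We always have $\beta\le b\le1+\log K$ (Lemma~\ref{param}).

\begin{theorem}[Unknown annotators]\label{robust}
Let sample $t=1,\dots,n$ be annotated under a model $\cW^t$ with parameters $\rho_t$, $b_t$ and $\beta_t>0$. Then Theorem~\ref{upper} holds with $M=\sum_t\rho_t$ and any $\chi\ge\max_tb_t/\beta_t$. The same $B$ and $B'$ work for all annotators in these models. If all the models coincide, no rate above $\rho$ is possible, in the sense of Theorem~\ref{main}(b).
\end{theorem}
The proof is in Appendices D and F.

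\begin{remark}
Suppose we know only that the true class is never marked and that each wrong class is marked with probability at least $c/(K-1)$. By Lemma~\ref{param}, the rate of this model lies between $c\kappa_1/\log K$ and $\kappa_c/\log K$. Compared with uniform labels, nothing is lost in the rate for $c=1$, and only a factor $1+O(c/K)$ is lost for $c\le K/2$.
\end{remark}

\section{Conclusion}
We determined the rate at which one kind of label replaces another in every learning algorithm. For multi-complementary labels against ordinary labels, it is the ratio of the channel capacities. We also gave finite-sample bounds and extended them to unknown annotators. The conversion solves a system of exponential size, and the best factor in the error is not determined. Efficient conversions for specific models, and the optimal factor, are left for future work.

\newpage
\section*{Appendix}
Let $\eta(t)=-t\log t$ and $h(t)=\eta(t)+\eta(1-t)$. On $[0,1]$, the function $\psi(t)=\eta(t)+t$ is increasing and concave, and
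\[
h\le\psi,\qquad\psi(st)\le\psi(s)\psi(t),\qquad\psi(t)^2\le4t/e.
\]
For a label distribution $p$, we write $y_0$ for a most likely label and $q=\err(p)=1-p_{y_0}$. The law of $Y$ given $U$ is $p_U$, and $\bm e_y$ is the point mass at $y$.

\subsection*{A. Proof of Lemma \ref{key}}
\begin{proof}
Constants in this proof depend only on $W$, $W'$ and $r$. Put $\rho=\rho(W/W')$ and $f(p)=I(p,W)-rI(p,W')$. By conditional independence, $I(U;Z)-rI(U;Z')=f(p)-\E f(p_U)$. By Jensen's inequality, it suffices to find a concave function $g$ on the simplex with
\begin{equation}\label{sandwich}
\gamma\err(p)\le f(p)-g(p)\le D\err(p).
\end{equation}

\textit{A lower bound.} Let $d>0$ be the least total variation distance between two rows of $W$. At most one row is at distance less than $d/2$ from the output law $pW$. Pinsker's inequality therefore gives $I(p,W)\ge d^2q/2$. Since $f(p)\ge(1-r/\rho)I(p,W)$, we can fix $\gamma>0$ with $f\ge2\gamma\err$.

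\textit{An expansion.} Let $w_{y'y}=\sum_{z:W(z|y')=0}W(z|y)$. Let $J\subseteq\mathcal Y\setminus\{y_0\}$ contain every $y$ with $w_{y_0y}>0$, and obtain $p^\circ$ from $p$ by moving the mass $s=p(J)$ to $y_0$. For any channel $W$,
\begin{equation}\label{expand}
I(p,W)=I(p^\circ,W)+\sum_{y\in J}w_{y_0y}\,\eta(p_y)+O(s).
\end{equation}
Indeed, $I(p,W)=\sum_z\eta(pW(z))-\sum_yp_yH(W(\cdot|y))$, and the second sum changes by $O(s)$. If $W(z|y_0)>0$, both $pW(z)$ and $p^\circ W(z)$ are at least $W(z|y_0)/K$, so the term of $z$ changes by $O(s)$. Otherwise $p^\circ W(z)=0$, and
\[
\eta(pW(z))=\sum_{y\in J}\eta(p_yW(z|y))+O(s)=\sum_{y\in J}W(z|y)\eta(p_y)+O(s).
\]
Here we used $0\le\sum_y\eta(x_y)-\eta(\sum_yx_y)\le\log K\sum_yx_y$ and $\eta(xx')=x\eta(x')+x'\eta(x)$. This proves (\ref{expand}). In particular, as $t\to0$,
\begin{equation}\label{twopoint}
I\big((1-t)\bm e_{y'}+t\bm e_y,\,W\big)=w_{y'y}\,\eta(t)+O(t).
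\end{equation}

Define $w'$ from $W'$ in the same way. By (\ref{twopoint}), $w\ge\rho w'$ entrywise. So $a=w-rw'$ has entries in $[0,1]$, and they are positive exactly where those of $w$ are. Apply (\ref{expand}) to both channels, first with $J=\mathcal Y\setminus\{y_0\}$ and then with $J=\{y:w_{y_0y}>0\}$. In the second case use $f(p^\circ)\ge2\gamma(q-s)$. For some constant $t_0\in(0,1)$, we get
\begin{align}
f(p)&\le\sum_{y\ne y_0}a_{y_0y}\,\eta(p_y)+O(q),\label{fup}\\
f(p)&\ge2\gamma q+\sum_{y\ne y_0}a_{y_0y}\,p_y\log(et_0/p_y).\label{flow}
\end{align}
The term $O(s)$ is absorbed into $t_0$ because $a_{y_0y}>0$ on the second set $J$.

\textit{The concave function.} Let $\varphi(s,t)=s\,\psi(\min\{t/s,1\})$, with $\varphi(0,t)=0$. As the perspective of a concave function, $\varphi$ is jointly concave. It is nondecreasing in $s$ and lies in $[0,s]$. Moreover $\varphi(s,t)\ge t\log(es/t)$, with equality for $t\le s$. Set $x_0=t_0\min\{1,\gamma/K\}$ and
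\[
g(p)=\sum_{y'}\sum_{y\ne y'}a_{y'y}\,\varphi(x_0p_{y'},p_y).
\]
Since $p_{y_0}\ge1/K$, we have $g(p)\ge\sum_{y\ne y_0}a_{y_0y}\,p_y\log(ex_0/(Kp_y))$. With (\ref{fup}), this gives the upper bound in (\ref{sandwich}).

If $q\le t_0$, the terms of $g$ with $y'=y_0$ total at most the sum in (\ref{flow}), and the other terms total at most $Kx_0q\le\gamma q$. If $q>t_0$, then $g(p)\le Kx_0\le\gamma q$ and $f(p)\ge2\gamma q$. In both cases the lower bound in (\ref{sandwich}) follows.
\end{proof}

\subsection*{B. Proof of Corollary \ref{values} and Explicit Inequalities}
We use the notation of Section~\ref{models}. A channel is a model with a single member.

\begin{lemma}\label{param}
For every model $\cW$, every $W\in\cW$ and every $p$:
\begin{enumerate}
\item[(a)] $I(p,W)\ge\beta(K-1)I(p,W_1)\ge\beta\psi(q)/2$.
\item[(b)] For the channel $W_c$, we have $\rho=\kappa_c/\log K$, $\beta=c/(K-1)$ and $b\le\beta+\kappa_c\le(2+\kappa_c)\beta$.
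\item[(c)] $\beta/\log_2K\le\rho\le\beta\le b\le1+\log K$ and $\rho\log K\le b$. Also $w(N_{y'})\le b$ for $w\in\cW_y$ and $y'\ne y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $Z=z$, the posterior is supported on $\{y:z\notin N_y\}$. The prior mass of this set is $1-\sum_{y:z\in N_y}p_y\le\prod_{y:z\in N_y}(1-p_y)$. So the divergence of the posterior from $p$ is at least $-\sum_{y:z\in N_y}\log(1-p_y)$. Since $\PP(Z\in N_y)\ge\beta(1-p_y)$,
\[
I(p,W)\ge\beta\sum_y\eta(1-p_y)=\beta(K-1)I(p,W_1).
\]
The term of $y_0$ is $\eta(q)$. Every other label has $p_y\le1/2$, so its term is at least $p_y/2$. Hence the sum is at least $\psi(q)/2$.

(b) For $f:\mathcal Y\to\mathbb R_+$, let $\ent_Sf=|S|^{-1}\sum_{y\in S}f(y)\log(f(y)/\bar f_S)$, where $\bar f_S$ is the mean of $f$ on $S$. Theorem 1.1 of \cite{bc} states that, for $2\le s\le K$,
\[
\binom{K-1}{s-1}\frac{\log s}{\log K}\ent_{\mathcal Y}f\le\frac sK\sum_{|S|=s}\ent_Sf.
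\]
Take $f=Kp$ and $s=K-c$. The set of unmarked labels equals $S$ with probability $p(S)/\binom{K-1}{s-1}$, and the posterior is then $p$ conditioned on $S$. The inequality becomes
\[
\frac{\log s}{\log K}\left(\log K-H(Y)\right)\le\log s-H(Y|Z).
\]
This says $I(p,W_c)\ge(\kappa_c/\log K)H(p)$, which is trivial for $s=1$. Equality holds for uniform $p$, so $\rho=\kappa_c/\log K$.

The value of $\beta$ is immediate. For $b$, let $E=1[Y\ne y_0]$, so that $I(Y;Z)=I(E;Z)+qI(Y;Z|E=1)$. Every row has divergence $\kappa_c$ from the uniform law on $c$-element sets, so the last term is at most $q\kappa_c$. Any two rows are at total variation distance $\beta$. So $Z$ can be simulated from an observation that reveals $E$ with probability $\beta$, and $I(E;Z)\le\beta h(q)$. Hence $b\le\beta+\kappa_c$. Finally, $\beta\ge1-e^{-\kappa_c}\ge\kappa_c/(1+\kappa_c)$.

(c) By (a) and (b), $\rho\ge\beta(K-1)\kappa_1/\log K\ge\beta/\log_2K$. Choose $y,y'$ and $w\in\cW_y$ that attain $\beta$. Take $W$ with row $y$ equal to $w$ and row $y'$ equal to the average of the vertices of $\cW_{y'}$. Then $w_{y'y}=\beta$, and (\ref{twopoint}) gives $\rho\le\beta$. For any $w\in\cW_y$, (\ref{twopoint}) also gives $w(N_{y'})\le b$, so $\beta\le b$. The bound $I(p,W)\le h(q)+q\log K$ gives $b\le1+\log K$. Uniform $p$ gives $\rho\log K\le b$.
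\end{proof}

\begin{proof}[Proof of Corollary \ref{values}]
The first and third statements are in Lemma~\ref{param}. Part (a) gives $I(p,W_c)\ge cI(p,W_1)$, and the ratio tends to $c$ along the distributions in (\ref{twopoint}).
\end{proof}

Call $Z$ \textit{admissible} for $(U,Y)$ if its conditional law given $(U,Y)$ lies in $\cW_Y$. By convexity, the channel from $Y$ to $Z$ is then in $\cW$, with or without conditioning on $U$.

\begin{lemma}\label{explicit}
Let $\beta>0$, $\chi\ge b/\beta$, $0<\delta\le1/2$ and $D=18\chi^2/\delta^2$. For admissible $Z$,
\begin{align}
\rho I(U;Y)&\le I(U;Z)+3b\err(Y),\label{i}\\
\max\left\{(1-\delta)\rho I(U;Y),\ \beta\err(Y)/4\right\}&\le I(U;Z)+Db\err(Y|U),\label{ii}\\
\rho H(Y)&\le I(U;Z)+2bH(Y|U).\label{iii}
\end{align}
\end{lemma}
\begin{proof}
For a random variable $f\ge0$, let $\Ent f=\eta(\E f)-\E\eta(f)\ge0$. Recall that $I(U;F)=\sum_i\Ent\PP(F=i|U)$ for finite $F$. Since $0\le\eta(s)+\eta(t)-\eta(s+t)\le s+t$, we have
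\[
\Ent(f_1+f_2)\ge\Ent f_1+\Ent f_2-\E(f_1+f_2)\qquad(f_1,f_2\ge0).
\]
Let $f=\PP(Y\ne y_0|U)$ and $g=\PP(Z\in N_{y_0}|U)$. Then $\E f=q$ and $\beta f\le g\le bf$. Taking $f_1=\beta f$ and $f_2=g-\beta f$ gives $I(U;Z)\ge\Ent g\ge\beta\Ent f-bq$. On the other hand,
\[
I(U;Y)\le\Ent f+\Ent(1-f)+q\log K\le\Ent f+q+q\log K.
\]
Since $\rho\le\beta\le b$ and $\rho\log K\le b$, (\ref{i}) follows.

For the other two bounds, the chain rule gives $I(U;Z)\ge I(Y;Z)-I(Y;Z|U)$, and the definition of $b$ gives $I(Y;Z|U)\le b\,\E\psi(\err(p_U))$. Both $q$ and $\eta(q)$ are at most $H(p)$, so $\psi\circ\err\le2H$. This proves (\ref{iii}).

Put $\varepsilon=\err(Y|U)\le q$. If $I(Y;Z|U)\le\delta I(Y;Z)$, then $I(U;Z)\ge(1-\delta)I(Y;Z)$. Here (\ref{ii}) follows from $I(Y;Z)\ge\rho H(Y)$ and $I(Y;Z)\ge\beta q/2$. Otherwise $q>0$, and
\[
\delta\beta\psi(q)/2<b\psi(\varepsilon)\le b\,\psi(\varepsilon/q)\,\psi(q).
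\]
Thus $\psi(\varepsilon/q)>\delta/(2\chi)$, which gives $q\le6\chi^2\varepsilon/\delta^2$. So $\beta q/4\le3bq\le Db\varepsilon$, and (\ref{ii}) follows from (\ref{i}).
\end{proof}

\subsection*{C. From One Label to the Whole Sample}
We work in the setting of Section~\ref{construction}, with sample $t$ annotated under a model $\cW^t$. Fix a pool $\bm x$. A \textit{state} $\omega$ consists of a labeling $\bm y$ and, for each $j$ and $t$, a vertex $v_{j,t}$ of $\cW^t_{y_j}$. For known channels, a state is just a labeling.

In the \textit{Bayesian pool}, $\omega$ is drawn from a prior and $\pi$ is an independent uniform permutation. Position $i$ has label $Y_i=y_{\pi(i)}$, and the annotations $Z_t\sim v_{\pi(t),t}$ are independent given $(\omega,\pi)$. In Appendices C--E, \textit{all information quantities and Bayes errors are conditioned on $\pi$}. Put
\[
\bar R=\E L_A(\bm x,\bm y),\qquad\mathcal E=\err(Y_0|\bm Z),\qquad\mathcal H=H(Y_0|\bm Z).
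\]
Composing $\pi$ with a fixed permutation preserves the law of $(\omega,\pi)$. So permuting the positions, along with the kinds of observation made at them, changes no Bayes error or entropy. For the same reason, $A$ has expected loss $\bar R$ when it is trained on any $m$ positions and tested on another one. We refer to these facts as \textit{symmetry}.

\begin{lemma}\label{minimax}
Let $\Gamma,\zeta>0$. If $\mathcal E\le\Gamma(\bar R+\zeta)$ for every pool and prior, then some $B$ has $R_P(B)\le\Gamma(R_P(A)+2\zeta)$ for all $P$ and all annotators. The same holds for the cross-entropy loss, with $\mathcal H$ in place of $\mathcal E$.
\end{lemma}
\begin{proof}
Fix $\bm x$, and discard the states with $L_A=\infty$, which impose no constraint. Define $L(\sigma,\omega)$ as in Section~\ref{construction}, with the annotation laws given by $\omega$. On tables with positive entries, the finitely many functions
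\[
F_\omega(\sigma)=L(\sigma,\omega)-\Gamma\left(L_A(\bm x,\bm y)+2\zeta\right)
\]
are finite, continuous and convex. If no table makes them all negative, the separating hyperplane theorem gives a prior with $\E F_\omega(\sigma)\ge0$ for all $\sigma$. But $\inf_\sigma\E L(\sigma,\omega)$ is $\mathcal E$, respectively $\mathcal H$, which contradicts the hypothesis.

So some positive rational table satisfies (\ref{table}) for all states. Choose the first one in a fixed enumeration. This choice is measurable in $\bm x$. Since $L$ is affine in each $v_{j,t}$, the inequality extends from vertices to all annotation laws in the models. For i.i.d.\ data, the shuffled pool $(\bm x,\bm y)$ is i.i.d.\ and independent of $\pi$. Taking expectations in (\ref{table}) proves the lemma.
\end{proof}

An \textit{observation} of a position is an annotation of it that is kept with a fixed probability, independently of everything else, and is otherwise blank.

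\begin{lemma}[Interpolation]\label{transfer}
For $t=1,\dots,n$, let $S_t$ and $T_t$ be observations of position $t$, each blank with probability at least $\delta>0$. Suppose that $S_t$ is always blank for $t>k$. Suppose also that, for some $\gamma_t,D_t\ge0$, admissible observations of these two kinds satisfy
\begin{equation}\label{single}
I(U;S_t)+\gamma_t\err(Y)\le I(U;T_t)+D_t\err(Y|U)
\end{equation}
for every pair $(U,Y)$. Then, in the Bayesian pool,
\[
\err(Y_0|\bm T)\sum_{t>k}\gamma_t\le\frac2{\delta^2}\Big(\sum_{t=1}^nD_t\Big)\max_{1\le i\le n}\err(Y_i|\bm S).
\]
\end{lemma}
\begin{proof}
Let $\bm Y=(Y_1,\dots,Y_n)$ and $V^u=(\sqrt u\,\bm e_{Y_i}+\xi_i)_{i=1}^n$, where the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^K$. For a collection $O$ of observations, define $\Phi(u,O)=I(\bm Y;V^u|O)$.

The formula of Guo, Shamai and Verd\'u \cite{gsv} states that, for a square-integrable vector $X$ and $V=\sqrt uX+\xi$ with independent standard Gaussian $\xi$, we have $\frac d{du}I(X;V)=\frac12\E\|X-\E[X|V]\|^2$. The right side is nonincreasing in $u$. For the posterior $p$ of $Y_i$, the squared error in estimating $\bm e_{Y_i}$ is $1-\|p\|_2^2$, which lies between $\err(p)$ and $2\err(p)$. Applying the formula given $(O,\pi)$, we get, for $0\le u'\le u$,
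\begin{align}
\Phi(u,O)-\Phi(u',O)&\ge\frac{u-u'}2\sum_{i=1}^n\err(Y_i|V^u,O),\label{drop}\\
\Phi(u,O)&\le u\sum_{i=1}^n\err(Y_i|O).\label{start}
\end{align}

Let $O_t=(T_1,\dots,T_t,S_{t+1},\dots,S_n)$, and let $G_t$ be $O_t$ without position $t$. Put
\[
u_t=\frac2{n\delta^2}\sum_{j>t}D_j.
\]
Fix $t$, and write $u=u_{t-1}$ and $\varepsilon_t=\err(Y_t|V^u,G_t)$.

\textit{Replacing one observation.} Given $\bm Y$, the vector $V^u$ is independent of $\pi$ and of all observations. Hence
\begin{equation}\label{swap}
\Phi(u,O_{t-1})-\Phi(u,O_t)=I(V^u;T_t|G_t)-I(V^u;S_t|G_t)\ge\gamma_t\err(Y_t|G_t)-D_t\varepsilon_t.
\end{equation}
The inequality is (\ref{single}), applied given $(G_t,\pi)$ with $U=V^u$. Admissibility holds because, given $(G_t,\pi,V^u,Y_t)$, the law of the annotation is an average of laws that are allowed for $Y_t$.

\textit{Lowering the signal.} Fix $i$, and let $O^-$ be $O_t$ without positions $i$ and $t$. These positions are blank with probability at least $\delta^2$, independently of everything else. By symmetry,
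\[
\err(Y_i|V^u,O_t)\ge\delta^2\err(Y_i|V^u,O^-)=\delta^2\err(Y_t|V^u,O^-)\ge\delta^2\varepsilon_t.
\]
So (\ref{drop}) gives $\Phi(u_{t-1},O_t)-\Phi(u_t,O_t)\ge D_t\varepsilon_t$.

Add this to (\ref{swap}) and sum over $t$. Since $\Phi\ge0$, we obtain $\Phi(u_0,\bm S)\ge\sum_t\gamma_t\err(Y_t|G_t)$. For $t>k$, the collection $G_t$ consists of $T_1,\dots,T_{t-1}$ and blanks. So $\err(Y_t|G_t)\ge\err(Y_0|\bm T)$ by symmetry. Now (\ref{start}) completes the proof.
\end{proof}

\subsection*{D. Proofs of Theorem \ref{main}(a), Theorem \ref{upper} and the Upper Bounds in Theorem \ref{robust}}
\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $l=\lfloor r\rfloor+1$. Choose $r'$ with $r<r'<\min\{\rho(W/W'),l\}$, and then $\delta\in(0,1)$ with $(1-\delta)^2r'>r$. The pool has $ln$ training positions, of which $n$ are annotated by $W$ in the definition of $\mathcal E$.

Put $\nu=(1-\delta)/l$ and $k=\lfloor(1-\delta)ln\rfloor$. At every training position, let $T_t$ be a $W$-annotation kept with probability $\nu$. For $t\le k$, let $S_t$ be a $W'$-annotation kept with probability $\nu r'$, and let $S_t$ be blank for $t>k$. Lemma~\ref{key} at rate $r'$ gives (\ref{single}) with $\gamma_t=\nu\gamma$ and $D_t=\nu D$. By Lemma~\ref{transfer},
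\[
\err(Y_0|\bm T)\le\frac{2D}{\gamma\delta^3}\max_i\err(Y_i|\bm S).
\]
The number of kept $T_t$ has mean $(1-\delta)n$. By Markov's inequality, it is at most $n$ with probability at least $\delta$. So $\err(Y_0|\bm T)\ge\delta\mathcal E$ by symmetry.

The number of kept $S_t$ is binomial with mean at least $(1-\delta)^2r'n-1$. By the Chernoff bound, it is at least $rn+1$ except with probability $C'e^{-\tau n}$, for some constants $C',\tau>0$. In that case $A$ can be trained on positions other than $i$. So $\err(Y_i|\bm S)\le\bar R+C'e^{-\tau n}$, and Lemma~\ref{minimax} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} and the upper bounds in Theorem \ref{robust}]
By Lemma~\ref{param}(b), it suffices to treat general models. Let $b_\Sigma=\sum_tb_t$, and order the positions so that $b_t/\rho_t$ is nondecreasing. Let $k$ be the largest index with $\sum_{t>k}\rho_t\ge\delta M$. Since $\rho_t\le1$,
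\[
\sum_{t>k}\rho_t\le\delta M+1,\qquad\sum_{t>k}\beta_t\ge\frac1\chi\sum_{t>k}b_t\ge\frac{\delta b_\Sigma}\chi.
\]
Let $T_t$ be $Z_t$, kept with probability $1-\delta$. Let $S_t$ be $Y_t$, kept with probability $r_t$, where $r_t=(1-\delta)^2\rho_t$ for $t\le k$ and $r_t=0$ for $t>k$.

The number of labels revealed by $\bm S$ has mean between $(1-3\delta)M-1$ and $M$. If it is at most $m-1$, it falls below its mean by at least $\delta M$. By the Chernoff bound, this has probability at most $\zeta=e^{-\delta^2M/2}$. Otherwise, either $Y_i$ is revealed or $A$ can be trained on $m$ other positions. So $\err(Y_i|\bm S)\le\bar R+\zeta$ for the 0-1 loss. For the cross-entropy loss, $H(Y_i|\bm S)\le\bar R':=\bar R+\zeta\log K$.

\textit{The 0-1 loss.} By (\ref{ii}), condition (\ref{single}) holds with $D_t=(1-\delta)Db_t$, with $\gamma_t=0$ for $t\le k$, and with $\gamma_t=(1-\delta)\beta_t/4$ for $t>k$. Lemma~\ref{transfer} gives
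\begin{equation}\label{bayes}
\mathcal E\le\err(Y_0|\bm T)\le\frac{8\chi D}{\delta^3}(\bar R+\zeta)=\frac{144\chi^3}{\delta^5}(\bar R+\zeta).
\end{equation}

\textit{The cross-entropy loss.} Let $\bm S'$ be a copy of $\bm S$ with independently chosen blanks, and let $\Phi(O)=I(\bm Y;\bm S'|O)$. Then $\Phi(\bm S)\le\sum_tr_tH(Y_t|\bm S)\le M\bar R'$. Define $O_t$ and $G_t$ as in Lemma~\ref{transfer}. Using (\ref{iii}) and $H(Y_t|\bm S',G_t)\le\bar R'$,
\begin{align*}
\Phi(O_{t-1})-\Phi(O_t)&=(1-\delta)I(\bm S';Z_t|G_t)-r_tI(\bm S';Y_t|G_t)\\
&\ge\left((1-\delta)\rho_t-r_t\right)H(Y_t|G_t)-2b_t\bar R'.
\end{align*}
The coefficient of $H(Y_t|G_t)$ is nonnegative, and $H(Y_t|G_t)\ge\mathcal H$ for $t>k$. Summing over $t$ gives $(1-\delta)\delta M\mathcal H\le(M+2b_\Sigma)\bar R'$. By Lemma~\ref{param}(c), $b_\Sigma\le\chi M\log_2K$. Hence $\mathcal H\le4\chi\delta^{-1}\bar R'\log_2K$.

Lemma~\ref{minimax} now gives (\ref{01}) and (\ref{ce}).
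\end{proof}

\subsection*{E. Proof of Theorem \ref{one}}
\begin{proof}
For a position with $c$ complementary labels, let $\lambda_t=\rho_t\log K=\kappa_c$. Then $\beta_t\le2c/K\le2\lambda_t$. By Lemma~\ref{param}(b), $b_t\le3\lambda_t$ and $\lambda_t\le\chi\beta_t$.

\textit{Smoothed annotations.} Let $\tilde Z_t$ equal $Z_t$ with probability $1/2$, and a uniformly random $c$-element set otherwise. The coin is not revealed. Call the resulting channel $\tilde W$. The divergence between two of its rows is $(\beta_t/2)\log(1+e^{\lambda_t})\le2\lambda_t$. Comparing every row with the row of $y_0$ gives
\begin{equation}\label{smoothup}
I(p,\tilde W)\le2\lambda_t\err(p).
\end{equation}
The event $y\in\tilde Z_t$ has probability $\beta_t(1-p_y)/2+c/(2K)\le\beta_t$. For any event $F$, we have $\KL(Q\|Q')\ge(\sqrt{Q(F)}-\sqrt{Q'(F)})^2$. Therefore
\begin{equation}\label{smoothlow}
\KL(p\tilde W\|p'\tilde W)\ge\frac{\beta_t}{16}\|p-p'\|_\infty^2\ge\frac{\lambda_t}{16\chi}\|p-p'\|_\infty^2.
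\end{equation}

\textit{Blocks.} Let $k=\lfloor M/(6m)\rfloor-1\ge M/(18m)$. Choose disjoint blocks of positions, numbered $0,\dots,k$, each with $\sum\rho_t\in[2m,3m]$. The set $J$ of remaining training positions has $\lambda_J:=\sum_{t\in J}\lambda_t\ge(M/2)\log K$. Write $Z_{(j)}$ for the annotations of block $j$, and put $\varepsilon=\err(Y_0|Z_{(0)})$.

The proof of (\ref{bayes}) is unaffected by extra unobserved positions. Applied to block $0$ with $\delta=1/8$, it gives
\begin{equation}\label{eps}
\varepsilon\le144\cdot8^5\chi^3\left(\bar R+e^{-m/64}\right).
\end{equation}
By symmetry, any conditioning that includes $Z_{(0)}$ leaves a Bayes error of at most $\varepsilon$ outside block $0$.

Let $V=(\tilde Z_t)_{t\in J}$. By the chain rule and (\ref{smoothup}),
\[
\sum_{j=1}^kI(V;Z_{(j)}|Z_{(0)},\dots,Z_{(j-1)})\le\sum_{t\in J}I(\tilde Z_t;Y_t|Z_{(0)})\le2\lambda_J\varepsilon.
\]
Choose $j$ with the smallest term, and let $G=(Z_{(0)},\dots,Z_{(j-1)})$. Let $S$ reveal each label of block $j$ independently with probability $\rho_t$. Replace the annotations of this block by the entries of $S$, one at a time. By (\ref{i}), each step raises the information about $V$ by at most $9\lambda_t\varepsilon$. Hence
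\[
I(V;S|G)\le2\lambda_J\varepsilon/k+27m\varepsilon\log K\le90\lambda_J\varepsilon m/M.
\]

\textit{Prediction.} By the chain rule, some $t\in J$ has $I(\tilde Z_t;S|G')\le90\lambda_t\varepsilon m/M$, where $G'$ consists of $G$ and the earlier entries of $V$. Let $p$ and $p'$ be the posteriors of $Y_t$ given $(G',S)$ and given $G'$, with most likely labels $\hat y$ and $\hat y'$. By (\ref{smoothlow}), $\E\|p-p'\|_\infty^2\le1440\chi\varepsilon m/M$. Also $\PP(\hat y\ne\hat y')\le2\varepsilon$. By the Cauchy--Schwarz inequality,
\[
\err(Y_t|G')-\err(Y_t|G',S)=\E[p_{\hat y}-p_{\hat y'}]\le2\E\left[\|p-p'\|_\infty1[\hat y\ne\hat y']\right]\le108\,\varepsilon\sqrt{\chi m/M}.
\]
The collection $S$ reveals at least $m$ labels except with probability $e^{-m/4}$, so $\err(Y_t|G',S)\le\bar R+e^{-m/4}$. Since $G'$ is computed from annotations of positions other than $t$, symmetry gives $\mathcal E\le\err(Y_t|G')$. Combine these bounds with (\ref{eps}) and apply Lemma~\ref{minimax}.
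\end{proof}

\subsection*{F. Proofs of the Lower Bounds}
We use random coding \cite{shannon} for $A$ and soft covering \cite{hanverdu} for $B$. Fix a law of $(U,Y)$, with $U$ in a finite set $\mathcal U$, and take independent copies $(U_t,Y_t)$. Let $Z'_t$ be the annotation of $Y_t$ by $W'$, and let $Z_t$ be its annotation by the channel of the $t$-th sample of $B$. With $\imath(u;z)=\log(\PP(z|u)/\PP(z))$ for the pair concerned, put
\[
\Sigma'=\sum_{t=1}^m\imath(U_t;Z'_t),\qquad\Sigma=\imath(U_0;Y_0)+\sum_{t=1}^n\imath(U_t;Z_t).
\]

\begin{lemma}\label{coding}
For every integer $N\ge1$ and every $g>0$, there are distributions $P_1,\dots,P_N$ and an algorithm $A$ using $m$ samples annotated by $W'$ such that
\begin{align*}
\max_\theta R_{P_\theta}(A)&\le\err(Y|U)+\PP(\Sigma'<\log N+g)+e^{-g},\\
\max_\theta R_{P_\theta}(B)&\ge\err(Y)-\PP(\Sigma>\log N-2g)-e^{-g}
\end{align*}
for every $B$, with any number of unlabeled samples.
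\end{lemma}
\begin{proof}
Let $\mathcal X=\mathcal U^N$, and let the coordinates of $X$ be independent copies of $U$. Under $P_\theta$, draw the label from the law of $Y$ given $U=X(\theta)$.

The algorithm $A$ finds a maximum likelihood estimate $\hat\theta$ and predicts the most likely label given $U=X(\hat\theta)$. A wrong coordinate is independent of the annotations, so $e^{\Sigma'}$ computed from it has mean one. By Markov's inequality and a union bound, some wrong coordinate reaches $Ne^g$ with probability at most $e^{-g}$. This gives the first bound.

For the second, consider the joint law of all instances, the annotations $\bm Z$ and the test label $Y_0$, for uniform $\theta$. Let $Q$ be the product of its marginals. Under $Q$, every $B$ has risk at least $\err(Y)$. The density of the joint law with respect to $Q$ is $N^{-1}\sum_\theta\Lambda_\theta$, where $\Lambda_\theta$ is $e^\Sigma$ computed from coordinate $\theta$.

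Under $Q$ and given $(\bm Z,Y_0)$, the $\Lambda_\theta$ are i.i.d.\ with mean one. Let $\Lambda'_\theta=\Lambda_\theta1[\Lambda_\theta\le Ne^{-2g}]$. The average of the $\Lambda'_\theta$ has conditional variance at most $e^{-2g}$, and $\E_Q[\Lambda_\theta-\Lambda'_\theta]=\PP(\Sigma>\log N-2g)$. So the total variation distance from $Q$ is
\[
\frac12\E_Q\Big|\frac1N\sum_\theta\Lambda_\theta-1\Big|\le\PP(\Sigma>\log N-2g)+\frac{e^{-g}}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
Let $U=Y$ be uniform. Then $\Sigma'=m\log K$ and $\Sigma=(M+1)\log K$ with probability one. Take $N=K^{m-j}$ and $g=j\log K$. Both probabilities in Lemma~\ref{coding} vanish.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{main}(b), Theorem \ref{lower}(b) and the last claim of Theorem \ref{robust}]
Suppose that all samples of $B$ use one channel $W$, that $m=\lfloor rn\rfloor$, and that $I(U;Z)<rI(U;Z')$. Take $g=\sqrt n$ and $N=\lceil\exp(n(I(U;Z)+rI(U;Z'))/2)\rceil$. By the law of large numbers, Lemma~\ref{coding} gives
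\begin{equation}\label{gap}
\max_\theta R_{P_\theta}(A)\le\err(Y|U)+o(1),\qquad\max_\theta R_{P_\theta}(B)\ge\err(Y)-o(1).
\end{equation}

For Theorem~\ref{main}(b), choose $p$ with $I(p,W)<rI(p,W')$, and let $U=Y\sim p$. Then (\ref{gap}) gives the claim with $\varepsilon_0=\err(p)>0$. For Theorem~\ref{robust}, do the same with ordinary labels and a channel $W\in\cW$ that has $\rho(W)<r$.

For Theorem~\ref{lower}(b), let $U$ be uniform on $\{1,2\}$, and let $p^*$ be uniform on $\{1,\dots,K-1\}$. For small $t>0$, let the laws of $Y$ given $U=1$ and $U=2$ be
\[
(1-2t)p^*+2t\bm e_1\qquad\text{and}\qquad(1-2t)p^*+t\bm e_2+t\bm e_K.
\]
Then $\err(Y)-\err(Y|U)=t/2$, and $I(U;Y)\ge\Ent\PP(Y=K|U)=(t/2)\log2$.

Since $c\le K-2$, every annotation leaves some label of $\{1,\dots,K-1\}$ unmarked. So the two conditional laws of $Z$ are bounded away from zero as $t\to0$, and they differ by $O(t)$. Thus $I(U;Z)=O(t^2)$. For any $r>0$, a small enough $t$ gives $I(U;Z)<rI(U;Y)$, and (\ref{gap}) proves the claim with $\varepsilon_0=t/2$.
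\end{proof}

\end{document}
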